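# Simultaneous Personalization in Semi-Supervised Federated Learning Can Be Exponentially Slow: Tight Rates and a Restart Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated learning (FL) in edge networks often trains a global model and the devices' localized models at the same time. The FedCPSL algorithm of Wang, Xu, Yuan and Quek does so for predictors that interpolate the outputs of the two models. Its guarantee has a residual error proportional to the squared diameter of the outputs. We ask what happens when the outputs have no a priori bound, as with the scores of a margin classifier, and we determine the worst case up to constant factors. With exact gradients, global step size $\eta$ and localized step size $\rho\eta\ge\eta$, the best of $R$ rounds has squared stationarity gap $\Theta\big(1/(\rho\log(1+\eta R/\rho))\big)$, and the average gap is $\Theta(1/\rho+1/(\eta R))$. At any fixed ratio $\rho$, simultaneous training therefore needs $\exp(\Theta(\epsilon^{-2}))$ rounds to reach $\epsilon$-stationarity, whereas two-phase training needs $O(\epsilon^{-2})$. The upper bounds cover pseudo labels, stochastic gradients, partial participation, momentum and heterogeneous local updates. The lower bounds need only two devices, two parameters and the squared hinge loss. Periodic restarts restore a polynomial rate. With three tiers of models, simultaneous training can diverge.

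**Index Terms:** Edge networks, personalized federated learning, semi-supervised learning, model interpolation, nonconvex optimization, lower bounds.

## I. Introduction

Devices at the network edge usually hold few labels and heterogeneous data. A model trained on one device overfits, while a single model trained by FL may suit no device well. Model interpolation addresses both problems by letting each device predict with a mixture of the global model and a localized model.

Wang et al. [1] combine this idea with pseudo-labeling and make two design choices.

- *Output interpolation.* The device mixes the outputs of the two models, rather than their parameters.
- *Simultaneous training.* The localized model is trained while the global model is still moving, to save the time of a separate second phase.

Their Theorem 2 bounds the average stationarity gap of the localized models by vanishing terms plus a residual proportional to $\Gamma^2$, where $\Gamma$ bounds the distance between model outputs. Their Remark 3 attributes this residual to simultaneous training.

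Class probabilities have $\Gamma\le2$, but real-valued scores have no such bound, and the guarantee then says nothing. This raises a natural question: *does simultaneous training still converge when the interpolated outputs are unbounded, and how fast?*

One might expect little to change. The global model never depends on the localized ones, its gradient vanishes at the usual rate, and every cost is smooth and nonnegative. We show that convergence survives, but only at a logarithmic rate and only for a suitably chosen round.

### A. Related works

Interpolated personalization was proposed in [2], [3]. The generalization analysis of [2] concerns mixtures of outputs and uses the squared hinge loss for classification, but its algorithm mixes parameters. Remark 2 shows that this difference matters. Simultaneous updates of shared and personal variables are analyzed in [4], where both descend one common objective. No such objective is available here. The control variables and normalized aggregation of FedCPSL originate in [5], [6].

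Solving one problem while its parameters are learned from another is studied in [7]–[9], under convexity or monotonicity assumptions. The closest nonconvex analysis that we know, besides [1], is that of decoupled greedy learning [10]. It assumes that the upstream module converges with summable errors, which smoothness alone does not give. In control theory, it is well known that a cascade of stable systems can be unstable without growth conditions [11], [12]. Those results do not give stationarity rates for gradient methods.

For a single smooth nonconvex cost, gradient descent needs $\Theta(\epsilon^{-2})$ steps and its stochastic version needs $\Theta(\epsilon^{-4})$ [13]–[16]. Our proofs borrow several standard tools:

- building a cost around a prescribed trajectory [14];
- freezing a drifting cost over windows [17];
- the self-bounding property of nonnegative smooth functions [18];
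- a telescoping argument in the spirit of Hardy's inequality [19].

### B. Contribution

**1) Convergence analysis:** We prove that FedCPSL converges without bounded outputs and without convexity of the loss in the outputs, provided that the returned round is drawn with harmonic weights (Theorem 1).

**2) Lower bounds:** We show that the resulting rate is tight in the number of rounds and in both step sizes. The average gap, which is the quantity bounded in [1], has a true floor of order $1/\rho$. The personalized training loss can even grow to order $\eta R$ (Theorem 2 and its corollaries).

**3) Algorithm design:** We show that occasionally resetting the localized models to the global model removes the floor and gives a polynomial rate (Theorem 3).

**4) Three-tier networks:** With cloud, edge and device models, the worst-case average squared gradient grows as $\Theta(\eta R)$, and no round need be nearly stationary (Theorem 4).

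**Synopsis:** Section II formulates the problem and Section III describes the algorithm. Section IV presents the convergence analysis, Section V treats three tiers, and Section VI concludes. The appendices contain the proofs.

## II. Problem Formulation

Consider $N$ devices with weights $\omega_i>0$ that sum to one. Let $h_i(\theta)$ be the vector of outputs of the model $\theta\in\mathbb R^d$ on the samples of device $i$. The pseudo labels $\nu$ of this device lie in a nonempty closed convex set $\mathcal V_i$. A function $L_i(z,\nu)$ collects the labeled loss, the pseudo-label loss and the regularizer. Following [1], the costs of the global model $\theta$ and of the localized model $w$ are

$$
f_i(\theta,\nu)=L_i(h_i(\theta),\nu),\qquad F_i(w,\theta,\nu)=L_i\big(\beta_ih_i(w)+(1-\beta_i)h_i(\theta),\nu\big),
$$

where $\beta_i\in(0,1)$. The pseudo labels are determined by the global model through $\nu_i(\theta)=\arg\min_{\nu\in\mathcal V_i}f_i(\theta,\nu)$. We write

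$$
\bar f_i(\theta)=f_i(\theta,\nu_i(\theta)),\qquad \bar f=\sum_i\omega_i\bar f_i,\qquad \bar F_i(w,\theta)=F_i(w,\theta,\nu_i(\theta)).
$$

The task is to minimize $\bar f$ over $\theta$ and, given $\theta$, to minimize each $\bar F_i(\cdot,\theta)$. Mixing a model with itself changes nothing, so

$$
\bar F_i(\theta,\theta)=\bar f_i(\theta).\tag{1}
$$

**Remark 1** (Margin classifiers). For a label $y=\pm1$ and a score $s$, the quantity $z=1-ys$ is affine in $s$. Interpolating scores is therefore the same as interpolating $z$. In these coordinates, the squared hinge loss is $\ell(z)=\frac12\|z_+\|^2$, where $z_+$ is the componentwise positive part. All our hard instances use this convex loss and have no unlabeled data.

## III. FedCPSL with Harmonic Output and Restarts

### A. Algorithm design

We study FedCPSL with exact pseudo-label updates, the variant used in the experiments of [1]. Let $\eta$ and $\alpha$ be the local step sizes for the global and localized models, and let $\eta_g$ be a fixed server step size. Throughout,

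$$
\rho=\alpha/\eta\ge1,\qquad T=\eta R\ge1,\qquad W=\lceil1/\eta\rceil .
$$

The step-size conditions of [1, Theorem 2] keep $\rho$ bounded, and its experiments use $\rho=2$. We consider two alternative modifications.

- **Harmonic output.** Return the models of a random round $\hat r\in\{0,\dots,R-1\}$, drawn independently of the run with $\Pr(\hat r=r)\propto1/(\rho+\eta r)$.
- **Periodic restart.** At the start of each round divisible by $\lceil\sqrt T\rceil W$, set $w_i^r=\theta^r$ for all $i$. An idle device can fetch this checkpoint when it is next selected.

### B. Algorithm implementation and explanation

For a momentum factor $\gamma\in[0,1)$, put $b_s=(1-\gamma^s)/(1-\gamma)\in[1,s]$. Unrolling the momentum buffers of [1] gives the following form.

> **Algorithm 1 (FedCPSL).** Start from $w_i^0=\theta^0$ and $c_i^0=c^0=0$. In round $r$:
>
> 1. The server samples a uniformly random set $\mathcal A^r$ of $m$ devices.
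> 2. Each $i\in\mathcal A^r$ computes, for $t=0,\dots,Q_i^r$,
> $$\theta_i^{r,t}=\theta^r-\eta\sum_{s<t}b_{t-s}(g_i^{r,s}-c_i^r+c^r),\qquad w_i^{r,t}=w_i^r-\alpha\sum_{s<t}b_{t-s}G_i^{r,s}.$$
> Here $g_i^{r,s}$ estimates $\nabla_\theta f_i(\theta_i^{r,s},\nu_i(\theta^r))$, and $G_i^{r,s}$ estimates $\nabla_wF_i(w_i^{r,s},\theta_i^{r,s},\nu_i(\theta^r))$.
> 3. Let $\tilde Q_i^r=\sum_{s=1}^{Q_i^r}b_s$ and $d_i^r=\sum_{s<Q_i^r}b_{Q_i^r-s}\,g_i^{r,s}/\tilde Q_i^r$. Each $i\in\mathcal A^r$ sets $c_i^{r+1}=d_i^r$ and $w_i^{r+1}=w_i^{r,Q_i^r}$. The other devices keep $c_i$ and $w_i$.
> 4. The server sets $c^{r+1}=\sum_i\omega_ic_i^{r+1}$ and
> $$\theta^{r+1}=\theta^r-\eta\eta_gv^r,\qquad v^r=\frac Nm\sum_{i\in\mathcal A^r}\omega_i(d_i^r-c_i^r+c^r).$$

The numbers $Q_i^r\in\{1,\dots,\bar Q\}$ may depend on the past, but they are fixed before round $r$ begins.

The *basic configuration* has $m=N$, $Q_i^r=1$, $\eta_g=1$ and exact gradients. Algorithm 1 then reduces to

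$$
\theta^{r+1}=\theta^r-\eta\nabla\bar f(\theta^r),\qquad w_i^{r+1}=w_i^r-\alpha\nabla_w\bar F_i(w_i^r,\theta^r).\tag{2}
$$

The following informal count explains our rates. In $R$ rounds of (2), the global model can travel a distance of order $\sqrt T$. A smooth cost can rise by order $T$ over that distance. A localized model with squared gradient $\epsilon^2$ lowers its cost by about $\rho T\epsilon^2$. The two effects balance at $\epsilon^2\approx1/\rho$, however large $T$ is.

## IV. Convergence Analysis

We make the following assumptions.

**Assumption 1 (Lower bounded).** All $f_i$ and $F_i$ are nonnegative, and $\bar f(\theta^0)\le\Delta$.

**Assumption 2 (Convexity in the pseudo labels).** Each $f_i(\theta,\cdot)$ is $\mu$-strongly convex.

**Assumption 3 (Smoothness).** All $f_i$ and $F_i$ are defined on the whole space and have $L$-Lipschitz gradients, jointly in their arguments.

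**Assumption 4 (Bounded variance).** Given the past, $g_i^{r,s}$ and $G_i^{r,s}$ are unbiased and have variance at most $\sigma^2$. They may share a mini-batch.

Unlike [1], we assume neither bounded outputs nor strong convexity of $L_i(\cdot,\nu)$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $L,\mu,\Delta,N/m,\bar Q,\eta_g$. In the lower bounds they depend only on the mixture coefficient. We measure progress by the optimality gap

$$
\mathcal G^r=\|\nabla\bar f(\theta^r)\|^2+\sum_i\omega_i\|\nabla_w\bar F_i(w_i^r,\theta^r)\|^2,
$$

and we put $\Lambda=1+\eta^2\sigma^2R$.

**Theorem 1.** *Under Assumptions 1–4, there is a constant $c_0\in(0,1]$ such that, for $\eta\le\alpha\le c_0$, Algorithm 1 without restarts satisfies*

$$
\mathbb E\,\mathcal G^{\hat r}\lesssim\frac{\Lambda}{\rho\log(1+T/\rho)}+\alpha\sigma^2,\tag{3}
$$

$$
\frac1R\sum_{r<R}\mathbb E\,\mathcal G^r\lesssim\Lambda\Big(\frac1\rho+\frac1T\Big)+\alpha\sigma^2.\tag{4}
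$$

*Proof:* The localized cost may grow, so we use as a potential this cost divided by the elapsed time. Its increase is paid for by the descent of the global cost. See Appendix A. ∎

For fixed $\rho$ and $\sigma$, the choice $\eta\asymp R^{-1/2}$ of [1] gives $\mathbb E\,\mathcal G^{\hat r}=O(1/\log R)$. Thus FedCPSL converges with no residual error. The next theorem shows that this slow rate cannot be improved.

Let $\tau_r=1+\eta r$. Call a $C^3$ function $\kappa:(0,\infty)\to(0,\infty)$ an *admissible profile* if

$$
-\frac\kappa2\le\tau\kappa'\le\kappa,\qquad|\tau^2\kappa''|,\ |\tau^3\kappa'''|\le12\kappa,\qquad\int_1^{1+T}\kappa(\tau)\frac{d\tau}\tau\le1.\tag{5}
$$

**Theorem 2.** *Fix $\beta\in(0,1)$. For every $\eta\in(0,1]$, $\rho\ge1$, $R\ge1/\eta$ and admissible profile $\kappa$, there is an instance with $N=d=2$, $\beta_i=\beta$ and the squared hinge loss that has the following properties. Assumptions 1–4 hold with $\sigma=0$ and with $L,\Delta$ depending only on $\beta$. In the basic configuration, for all $0\le r\le R$,*

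$$
\|\nabla\bar f(\theta^r)\|^2\asymp\frac{\kappa(\tau_r)}{\tau_r},\qquad\|\nabla_w\bar F_1(w_1^r,\theta^r)\|^2\asymp\frac{\kappa(\tau_r)}\rho,\qquad\bar F_1(w_1^r,\theta^r)\gtrsim\tau_r\kappa(\tau_r).\tag{6}
$$

*Each $h_i$ has $O(\log(1+T))$ outputs. Its value at $\theta^0$ and its first two derivatives are bounded by constants.*

*Proof:* The global model builds up a large margin on one sample. Sheltered by that margin, the localized model drifts to a region where it misclassifies the sample. The global model then gives up the margin, at no cost to its own loss. While the localized model repairs the damage, the same process begins on the next sample at a larger scale. Appendix D gives the construction. ∎

In the next corollary, the worst case is taken over instances and configurations with fixed constants, large enough to include those of Theorem 2.

**Corollary 1.** *Let $\sigma=0$, $\eta_g=1$ and $\eta\le\alpha\le c_0$. In the worst case,*

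$$
\min_{r<R}\mathbb E\,\mathcal G^r\asymp\frac1{\rho\log(1+\eta R/\rho)},\qquad\frac1R\sum_{r<R}\mathbb E\,\mathcal G^r\asymp\frac1\rho+\frac1{\eta R}.
$$

*Hence, for small $\epsilon$, the number of rounds needed to guarantee a gap of at most $\epsilon^2$ is*

$$
\frac\rho\eta\Big(\exp\Big(\Theta\Big(\frac1{\rho\epsilon^2}\Big)\Big)-1\Big).\tag{7}
$$

*Proof:* The upper bounds are (3) and (4). By (6), $\mathcal G^r\gtrsim\kappa(\tau_r)(1/\tau_r+1/\rho)$. The two lower bounds follow from the respective profiles

$$
\kappa(\tau)=\frac{\tau}{(\tau+\rho)\log(1+T/\rho)}\qquad\text{and}\qquad\kappa(\tau)=\frac\tau T,
$$

both of which satisfy (5). Solving the first rate for $R$ gives (7). ∎

With the second profile, the squared global gradient is $O(1/T)$ in every round. Nevertheless, the personalized training loss starts at a constant and ends at $\Omega(T)$.

The two theorems also describe which patterns of non-convergence can occur. Let block $j$ consist of the rounds with $2^j\le\tau_r<2^{j+1}$.

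**Corollary 2.** *Let $\sigma=0$ and $\eta=\alpha\le c_0$. On every instance, the block averages of $\mathbb E\,\mathcal G^r$ have sum at most $C$. Conversely, given $s_0,\dots,s_n\ge0$ with sum one, some instance has $\mathcal G^r\ge cs_j$ throughout block $j$, for every $j\le n$.*

*Proof:* By (3), $\sum_r(\eta/\tau_r)\mathbb E\,\mathcal G^r\lesssim1$. Block $j$ has at least $2^{j-1}/\eta$ rounds, each with weight at least $\eta2^{-j-1}$. This gives the first claim. For the converse, use

$$
\kappa(\tau)=\frac1\pi\sum_js_j\frac{\sqrt{\tau/2^j}}{1+\tau/2^j}.
$$

Each summand satisfies the derivative conditions in (5), and these are preserved by sums. The integral condition holds because $\int_0^\infty u^{-1/2}(1+u)^{-1}du=\pi$. ∎

In particular, neither the last round nor a uniformly random round has a vanishing worst-case gap. Restarts remove this obstacle.

**Theorem 3.** *Under the conditions of Theorem 1, Algorithm 1 with periodic restart satisfies*

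$$
\frac1R\sum_{r<R}\mathbb E\,\mathcal G^r\lesssim\Lambda\Big(\frac1{\rho\sqrt T}+\frac1T\Big)+\alpha\sigma^2.
$$

*Proof:* By (1), each restart sets the localized cost equal to the global cost. See Appendix F. ∎

For fixed $\rho$, this is $O(R^{-1/2})$ with exact gradients and constant steps. It is $O(R^{-1/4})$ with noise and $\eta\asymp R^{-1/2}$.

**Remark 2** (Both design choices matter). Suppose first that training has two phases: stop the global model at a uniformly random round, set $w_i=\theta$, and then train locally. By (1) and Lemma 1 below, the second phase starts with bounded cost. With exact gradients, the usual descent argument gives $O(\epsilon^{-2})$ steps in total.

Suppose instead that parameters are interpolated, so that $F_i(w,\theta)=f_i(\beta w+(1-\beta)\theta)$ with no unlabeled data. Then $\nabla_\theta F_i=\frac{1-\beta}\beta\nabla_wF_i$. For small steps, smoothness and Young's inequality show that one step of (2) changes $F_i$ by at most

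$$
-\frac\alpha4\|\nabla_wF_i\|^2+C_\beta\,\eta\|\nabla\bar f\|^2 .
$$

Summing gives an average gap of $O(1/T)$. Thus reversing either design choice removes the slowdown.

**Remark 3** (Tuning the step sizes). Since $\rho/\eta=\rho^2/\alpha$ and $e^x-1\ge x^2/2$, the count (7) is $\Omega(\epsilon^{-4})$ for all $\eta\le\alpha\le c_0$. This order is attained at $\alpha=c_0$ and $\rho\asymp\epsilon^{-2}$, which slows the global model by a factor $\epsilon^{-2}$.

**Remark 4** (Scope). Theorem 2 does not contradict [1]. Its loss is not strongly convex, and its output diameter can be of order $\sqrt T$. It does not apply when class probabilities are interpolated. Our lower bounds concern constant step sizes and the basic configuration, and we have not determined the constant in the exponent of (7).

## V. Extension to Three-Tier Networks

Suppose now that the devices are grouped under edge servers and hold only labeled data. There are three kinds of models.

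- The cloud model $\theta$ minimizes the average of $L_i(h_i(\theta))$ over all devices.
- An edge model $\vartheta$ minimizes the average of $L_i(z_i)$ over its own devices, where $z_i=\beta h_i(\vartheta)+(1-\beta)h_i(\theta)$.
- A device model $w_i$ minimizes $F_i^{\rm dev}=L_i(\beta h_i(w_i)+(1-\beta)z_i)$.

All models start from one point and take simultaneous exact gradient steps of size $\eta\le1$. We assume that every cost is nonnegative, jointly $L$-smooth, and initially at most $\Delta$. Let $\mathcal G_i^r$ be the value of $\|\nabla_{w_i}F_i^{\rm dev}\|^2$ in round $r$.

**Theorem 4.** *(i) If $\eta\le1/L$, then $\frac1R\sum_{r<R}\mathcal G_i^r\lesssim T$ for every device.*

*(ii) For every admissible profile $\kappa$, there is an instance with $N=d=3$, the squared hinge loss, and $L,\Delta$ depending only on $\beta$, on which $\mathcal G_3^r\asymp\tau_r\kappa(\tau_r)$ for all $r\le R$.*

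*Proof:* Each tier can travel about $\sqrt T$ times as far as the tier above it, and no farther. See Appendix G. ∎

The profile $\kappa=\tau/T$ shows that (i) is tight. The profile $\kappa=\frac12\tau^{-1/2}$ gives $\mathcal G_3^r\gtrsim\sqrt{1+\eta r}$ in every round. Hence no number of rounds guarantees approximate stationarity with three tiers, even for the best iterate.

## VI. Conclusion

We have determined how fast simultaneous training of output-interpolated models converges when the outputs have no a priori bound. At a fixed step-size ratio, the best round converges at rate $1/\log R$, the average gap has a floor, and a third tier can diverge. These effects arise without noise or partial participation. In the two-tier setting, periodic restarts recover a polynomial rate.

## Appendix A: Proof of Theorem 1

The optimality conditions for $\nu_i$, together with Assumptions 2 and 3, show that $\nu_i(\cdot)$ is $(L/\mu)$-Lipschitz. By Danskin's theorem, $\nabla\bar f_i(\theta)=\nabla_\theta f_i(\theta,\nu_i(\theta))$. Thus $\nabla\bar f_i$ and $\nabla_w\bar F_i$ are $C$-Lipschitz in all their arguments.

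A nonnegative $L$-smooth function $F$ satisfies $\|\nabla F\|^2\le2LF$, as one gradient step of size $1/L$ shows. Hence $\sqrt F$ is $\sqrt{L/2}$-Lipschitz, and

$$
\Big|\sqrt{\bar F_i(w,\theta)}-\sqrt{\bar F_i(w,\theta')}\Big|\le C\|\theta-\theta'\|.\tag{8}
$$

For the analysis, every device runs its local loop in every round, independently of $\mathcal A^r$, and only selected devices keep the result. We continue the run beyond round $R$ when convenient. Define

$$
X_r=\mathbb E\|\nabla\bar f(\theta^r)\|^2,\qquad\Xi_r=\sum_i\omega_i\mathbb E\|c_i^r-\nabla\bar f_i(\theta^r)\|^2,
$$

$$
\Psi_r=\sum_i\omega_i\mathbb E\sum_{t\le Q_i^r}\|\theta_i^{r,t}-\theta^r\|^2,\qquad M_r=X_r+\Xi_r+\sigma^2.
$$

All second moments are finite, by induction, because the gradients grow at most linearly.

Split the rounds into windows $\mathcal W_k=\{kW,\dots,(k+1)W-1\}$, and note that $1\le\eta W\le2$. Put

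$$
\delta_k=\sum_{r\in\mathcal W_k}(\eta X_r+\eta^2M_r),\qquad S_k=\frac1W\sum_{r\in\mathcal W_k}\mathbb E\,\mathcal G^r,
$$

$$
Y_k=\sum_i\omega_i\mathbb E\bar F_i(w_i^{kW},\theta^{kW}),\qquad Y_k'=\sum_i\omega_i\mathbb E\bar F_i(w_i^{(k+1)W},\theta^{kW}).
$$

The following two lemmas hold for sufficiently small $c_0$.

**Lemma 1.** *For every integer $R'\ge0$,*

$$
\mathbb E\bar f(\theta^{R'})+\sum_{r<R'}(\eta X_r+\eta^2M_r)\lesssim1+\eta^2\sigma^2R'.
$$

*Moreover, $\Psi_r\lesssim\delta_k$ for $r\in\mathcal W_k$, and $\mathbb E\|\theta^r-\theta^{kW}\|^2\lesssim\delta_k$ for $kW\le r\le(k+1)W$.*

**Lemma 2.** *For every $k$,*

$$
c\rho S_k\le Y_k-Y_k'+C\rho(\delta_k+\alpha\sigma^2).
$$

By (8), Minkowski's inequality and Lemma 1, we have $\sqrt{Y_{k+1}}\le\sqrt{Y_k'}+C\sqrt{\delta_k}$. The Cauchy–Schwarz inequality gives $(x+y)^2/(t+1)\le x^2/t+y^2$ for $t>0$. Therefore, for every $s\ge1$,

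$$
\frac{Y_{k+1}}{k+s+1}\le\frac{Y_k'}{k+s}+C\delta_k .
$$

Divide Lemma 2 by $k+s$, insert this bound, and telescope. Since $Y_n\ge0$, we obtain

$$
\rho\sum_{k<n}\frac{S_k}{k+s}\lesssim\frac{Y_0}s+\Big(1+\frac\rho s\Big)\sum_{k<n}\delta_k+\rho\alpha\sigma^2\sum_{k<n}\frac1{k+s}.\tag{9}
$$

Take $n=\lceil R/W\rceil$, so that $T/2\le n\le2T$ and $nW\le3R$. Then $Y_0\le\Delta$ by (1), and $\sum_{k<n}\delta_k\lesssim\Lambda$ by Lemma 1.

To prove (3), take $s=\rho$. For $r\in\mathcal W_k$ we have $\rho+\eta r\ge\rho+k$. Also $\sum_{k<n}(k+\rho)^{-1}\le2\log(1+n/\rho)\le4\log(1+T/\rho)$. Hence

$$
\sum_{r<R}\frac{\eta\,\mathbb E\,\mathcal G^r}{\rho+\eta r}\le2\sum_{k<n}\frac{S_k}{k+\rho}\lesssim\frac\Lambda\rho+\alpha\sigma^2\log(1+T/\rho).
$$

Dividing by $\sum_{r<R}\eta/(\rho+\eta r)\ge\log(1+T/\rho)$ gives (3).

To prove (4), take $s=n$. Then (9) gives $\frac1n\sum_{k<n}S_k\lesssim\Lambda(1/\rho+1/n)+\alpha\sigma^2$. The left side of (4) is at most $\frac3n\sum_{k<n}S_k$. ∎

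## Appendix B: Proof of Lemma 1

Let $\mathbb E_r$ denote expectation given the history before round $r$, including all $Q_i^r$. Write

$$
g_i^{r,s}=\nabla\bar f_i(\theta^r)+e_i^{r,s}+\xi_i^{r,s},
$$

where $\|e_i^{r,s}\|\le L\|\theta_i^{r,s}-\theta^r\|$ and $\xi_i^{r,s}$ is the zero-mean noise. Jensen's inequality gives $\mathbb E\|c^r-\nabla\bar f(\theta^r)\|^2\le\Xi_r$. Thus

$$
\sum_i\omega_i\mathbb E\sum_{s<Q_i^r}\|g_i^{r,s}-c_i^r+c^r\|^2\lesssim\Psi_r+M_r .
$$

The local update then gives $\Psi_r\lesssim\eta^2(\Psi_r+M_r)$. For small $\eta$, it follows that $\Psi_r\lesssim\eta^2M_r$, which is at most $\delta_k$ when $r\in\mathcal W_k$.

Uniform sampling gives $\mathbb E_rv^r=\sum_i\omega_i\mathbb E_rd_i^r$. Each $d_i^r$ is a convex combination of the $g_i^{r,s}$, with weights fixed before the round. Consequently,

$$
\mathbb E\|v^r\|^2\lesssim M_r,\qquad\mathbb E\|\mathbb E_rv^r-\nabla\bar f(\theta^r)\|^2\lesssim\Psi_r\lesssim\eta^2M_r.\tag{10}
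$$

Smoothness of $\bar f$, Young's inequality and (10) yield

$$
\mathbb E\bar f(\theta^{r+1})\le\mathbb E\bar f(\theta^r)-\frac{\eta\eta_g}2X_r+C\eta^2M_r.\tag{11}
$$

Let $p=m/N$. Each $c_i^r$ is replaced by $d_i^r$ with probability $p$. By Young's inequality,

$$
\begin{aligned}
\Xi_{r+1}&\le(1+p/2)\big[(1-p)\Xi_r+C(\Psi_r+\sigma^2)\big]+C\,\mathbb E\|\theta^{r+1}-\theta^r\|^2\\
&\le(1-p/2)\Xi_r+C(\sigma^2+\eta^2M_r).
\end{aligned}
$$

The self-bounding property gives $\Xi_0\le2L\Delta$. Summing, and absorbing the $\eta^2M_r$ terms for small $\eta$, we get

$$
\sum_{r<R'}M_r\lesssim1+R'\sigma^2+\sum_{r<R'}X_r.\tag{12}
$$

Now sum (11), insert (12), and absorb $C\eta^2\sum_rX_r$. This bounds $\mathbb E\bar f(\theta^{R'})+\eta\sum_{r<R'}X_r$ by $C(1+\eta^2\sigma^2R')$. Using (12) once more proves the first claim.

For the last claim, split $v^j$ into $\mathbb E_jv^j$ and a martingale difference. Apply the Cauchy–Schwarz inequality to the first part and orthogonality to the second. By (10),

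$$
\mathbb E\|\theta^r-\theta^{kW}\|^2\lesssim\eta^2W\sum_{j\in\mathcal W_k}(X_j+\eta^2M_j)+\eta^2\sum_{j\in\mathcal W_k}M_j\lesssim\delta_k.\qquad∎
$$

## Appendix C: Proof of Lemma 2

Fix $k$ and let $H_i=\bar F_i(\cdot,\theta^{kW})$. This function is $L$-smooth and is determined at the start of the window. For $r\in\mathcal W_k$, put

$$
A_r=\sum_i\omega_i\mathbb E\|\nabla H_i(w_i^r)\|^2,\qquad\Phi_r=\sum_i\omega_i\mathbb E\sum_{t\le Q_i^r}\|w_i^{r,t}-w_i^r\|^2 .
$$

Write $G_i^{r,s}=\nabla H_i(w_i^r)+\tilde e_i^{r,s}+\tilde\xi_i^{r,s}$, where $\tilde\xi_i^{r,s}$ is the zero-mean noise and

$$
\|\tilde e_i^{r,s}\|\lesssim\|w_i^{r,s}-w_i^r\|+\|\theta_i^{r,s}-\theta^r\|+\|\theta^r-\theta^{kW}\|.
$$

By Lemma 1, $\sum_i\omega_i\mathbb E\sum_s\|\tilde e_i^{r,s}\|^2\lesssim\Phi_r+\delta_k$. The local update gives $\Phi_r\lesssim\alpha^2(A_r+\Phi_r+\delta_k+\sigma^2)$. For small $\alpha$, therefore,

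$$
\Phi_r\lesssim\alpha^2(A_r+\delta_k+\sigma^2).
$$

Each device is selected with probability $p=m/N$. Using smoothness, Young's inequality and $1\le b_s\le\bar Q$, we obtain

$$
\begin{aligned}
\sum_i\omega_i\mathbb E\big[H_i(w_i^{r+1})-H_i(w_i^r)\big]&\le p\Big[-\frac\alpha2A_r+C\alpha(\Phi_r+\delta_k)+\frac L2\Phi_r\Big]\\
&\le-\frac{p\alpha}4A_r+C\alpha(\delta_k+\alpha\sigma^2).
\end{aligned}
$$

Summed over the window, the left side equals $Y_k'-Y_k$. Lemma 1 also gives $\mathbb E\,\mathcal G^r\le X_r+2A_r+C\delta_k$. The claim follows because $\frac1W\sum_{r\in\mathcal W_k}X_r\le\delta_k$ and $\rho\le\alpha W\le2\rho$. ∎

## Appendix D: Proof of Theorem 2

Call a positive $C^3$ function $P$ on $(0,\infty)$ *regular* if, with absolute constants,

$$
\tau P'\asymp P,\qquad|\tau^2P''|+|\tau^3P'''|\lesssim P .
$$

Such a function is an increasing bijection of $(0,\infty)$, and $P(\tau)\asymp P(\tau')$ whenever $\tau\asymp\tau'$. The first two derivatives of $b\circ P^{-1}$ at $P(\tau)$ are $b'/P'$ and $b''/P'^2-b'P''/P'^3$. Hence, for $k\le2$,

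$$
\big|(b\circ P^{-1})^{(k)}(P(\tau))\big|\lesssim P(\tau)^{-k}\max_{l\le k}|\tau^lb^{(l)}(\tau)|.\tag{13}
$$

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Functions with compact support in $(0,\infty)$ are extended by zero to $\mathbb R$.

The next lemma lets a model that moves along $P$ drive a second model along the longer track $\sqrt{\rho\tau}\,P$.

**Lemma 3.** *Let $P$ be regular with $P(1)\lesssim1$. Put*

$$
\tilde P(\tau)=\sqrt{\rho\tau}\,P(\tau),\qquad g(\tau)=\frac{\tilde P(\tau+\eta)-\tilde P(\tau)}{\rho\eta}.
$$

*Then $g\asymp P/\sqrt{\rho\tau}$ for $\tau\ge\frac12$. Moreover, there are $C^2$ maps $\phi,\psi$ on $\mathbb R$ with $O(\log(1+T))$ components, and a $C^2$ function $u$, with the following properties.*

1. *We have $1\le u\lesssim1$ and $|u'|+|u''|\lesssim1$.*
2. *We have $\phi\le0$ everywhere, $\phi=0$ near $P(1)$, and $\psi=0$ near $\tilde P(1)$.*
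3. *For each component $j$, there is $D_j\ge1$ with $|\phi_j^{(k)}|+|\psi_j^{(k)}|\lesssim D_j^{1-k}$ for $k=0,1,2$. Each point lies in the supports of at most four $\phi_j$ and at most four $\psi_j$.*
4. *Let $K(x,y)=\frac12u(y)^2+\ell(\phi(x)+\psi(y))$. For $1\le\tau\le1+T$, at the point $(P(\tau),\tilde P(\tau))$ we have $\partial_yK=-g(\tau)$ and $K\gtrsim P(\tau)^2$.*

*The tracks.* By (5), $\kappa(\tau)\asymp\kappa(\tau')$ whenever $\tau\asymp\tau'$. Since $T\ge1$, it follows that $\kappa\lesssim1$ on $I=[\frac12,2(1+T)]$ and that $\int_I\kappa\,d\tau/\tau\lesssim1$. Define

$$
P_1=\sqrt{\tau\kappa},\qquad P_2=\sqrt{\rho\tau}\,P_1,\qquad a_l=P_l(1).
$$

By (5), $P_1$ is regular, with $\tau P_1'/P_1\in[\frac14,1]$, and $a_1\lesssim1$. Let $\phi,\psi,u,g$ be given by Lemma 3 for $P=P_1$.

*The output that drives the global model.* Put $g_0(\tau)=(P_1(\tau+\eta)-P_1(\tau))/\eta$. For $\tau\ge\frac12$, regularity gives $g_0\asymp\sqrt{\kappa/\tau}$ and $|\tau g_0'|\lesssim g_0$. Define $\lambda_0$ and $v>0$ by

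$$
\lambda_0(P_1(\tau))=g_0(\tau)\,(1-\chi(2\tau))\,\chi\Big(\frac\tau{1+T}\Big),\qquad\frac12v(x)^2=1+\int_x^\infty\lambda_0 .
$$

Then $0\le\lambda_0\lesssim1$, and (13) gives $|\lambda_0'|\lesssim g_0/P_1\lesssim1$. Also

$$
\int\lambda_0\le\int_Ig_0P_1'\,d\tau\lesssim\int_I\kappa\,\frac{d\tau}\tau\lesssim1 .
$$

Thus $v\ge1$, and $v$ and its first two derivatives are bounded.

*The instance.* Let $u_\beta(y)=u(a_2)+(u(y)-u(a_2))/\beta$. Take $\omega_1=\omega_2=\frac12$, $L_1=L_2=\ell$, $\theta^0=(a_1,a_2)$, and

$$
h_1(x_1,x_2)=\Big(u_\beta(x_2),\ \frac{\phi(x_1)}{1-\beta}+\frac{\psi(x_2)}\beta\Big),\qquad h_2(x_1,x_2)=\big(u_\beta(2a_2-x_2),\ \sqrt2\,v(x_1)\big).
$$

Properties 1–3 give the stated bounds on $h_i$ and show that $\bar f(\theta^0)\lesssim1$.

*Smoothness.* Each cost is a sum of terms $\frac12\zeta_+^2$, where $\zeta$ is one output, mixed or unmixed. The gradient $\zeta_+\nabla\zeta$ of such a term has Lipschitz constant at most

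$$
\sup\|\nabla\zeta\|^2+\sup|\zeta|\,\sup\|\nabla^2\zeta\|.
$$

This is bounded for the outputs built from $u$ or $v$. For an output built from $\phi_j$ and $\psi_j$, it is at most $C(1+D_jD_j^{-1})$ by Property 3. The same property shows that only a bounded number of outputs are nonconstant near any point $(w,\theta)$. Hence all $f_i$ and $F_i$ are $L$-smooth, with $L$ depending only on $\beta$.

*The trajectory.* At $\theta=(x_1,a_2)$, the second block of $h_1$ equals $\phi(x_1)/(1-\beta)\le0$, so it contributes no gradient. The first outputs of the two devices are mirror images about $a_2$, so their gradients cancel. Therefore

$$
\nabla\bar f(x_1,a_2)=(-\lambda_0(x_1),0).
$$

At $w=(a_1,x_2)$ and $\theta=(x_1,a_2)$, the mixed output of device 1 is $(u(x_2),\phi(x_1)+\psi(x_2))$. Since $\phi'(a_1)=0$,

$$
\bar F_1(w,\theta)=K(x_1,x_2),\qquad\nabla_w\bar F_1(w,\theta)=\big(0,\partial_yK(x_1,x_2)\big).
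$$

For $1\le\tau\le1+T$ we have $\lambda_0(P_1(\tau))=g_0(\tau)$. Property 4 and induction in (2) now give

$$
\theta^r=(P_1(\tau_r),a_2),\qquad w_1^r=(a_1,P_2(\tau_r)),\qquad0\le r\le R .
$$

The two gradient norms are $g_0(\tau_r)\asymp\sqrt{\kappa(\tau_r)/\tau_r}$ and $g(\tau_r)\asymp\sqrt{\kappa(\tau_r)/\rho}$. The localized cost is at least $cP_1(\tau_r)^2=c\tau_r\kappa(\tau_r)$. This proves (6). ∎

## Appendix E: Proof of Lemma 3

The function $\tilde P$ is regular, with constants independent of $\rho$. We have $g(\tau)=\frac1{\rho\eta}\int_\tau^{\tau+\eta}\tilde P'$ and $\eta\le1$. Hence, for $\tau\ge\frac12$ and $k\le2$,

$$
g\asymp\frac{\tilde P}{\rho\tau}=\frac P{\sqrt{\rho\tau}},\qquad|\tau^kg^{(k)}|\lesssim g,\qquad\tau\tilde P'g\asymp P^2.\tag{14}
$$

Let $j_0$ be the least integer $j\ge2$ with $P(2^j)\ge1$. Regularity and $P(1)\lesssim1$ give $P(2^{j_0+1})\lesssim1$. Put $J=\max\{j_0,\lceil\log_2(1+T)\rceil\}$. The components are indexed by $j_0\le j\le J$, and we set $D_j=P(2^j)\ge1$.

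The function $Z(x)=\chi(x/2)-\chi(x)$ takes values in $[0,1]$ and vanishes outside $(1,4)$. By telescoping,

$$
\chi(\tau/2^{j_0})+\sum_{j=j_0}^JZ(\tau/2^j)=1\qquad\text{for }\tau\le1+T.\tag{15}
$$

*Construction of $u$.* Define $\lambda$ and $u>0$ by

$$
\lambda(\tilde P(\tau))=g(\tau)\,(1-\chi(2\tau))\,\chi(\tau/2^{j_0}),\qquad\frac12u(y)^2=1+\int_y^\infty\lambda .
$$

On the support of $\lambda$ we have $\frac12\le\tau\le2^{j_0+1}$, and so $P\lesssim1$. By (13) and (14), $0\le\lambda\lesssim1$ and $|\lambda'|\lesssim g/\tilde P\lesssim1$. Furthermore,

$$
\int\lambda\le\int_{1/2}^{2^{j_0+1}}g\tilde P'\,d\tau\lesssim\int_{1/2}^{2^{j_0+1}}PP'\,d\tau\lesssim1 .
$$

This proves Property 1.

*Construction of $\phi$ and $\psi$.* Fix a smooth function $B\ge0$, supported in $[\frac12,6]$, with $B(x)=5-x$ on $[1,4]$. For a constant $A$ to be chosen, put

$$
z_j(\tau)=\frac{2^j\tilde P'(\tau)g(\tau)}{AD_j}\,Z(\tau/2^j),
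$$

$$
\psi_j(\tilde P(\tau))=AD_jB(\tau/2^j),\qquad\phi_j(P(\tau))=z_j(\tau)-AD_jB(\tau/2^j).
$$

By (14), $0\le z_j\le CD_j/A$. Choose the absolute constant $A$ so that $z_j\le AD_j$. Since $B\ge1$ on the support of $Z$, we get $\phi_j\le0$. All these functions vanish for $\tau\le2$, because $j\ge2$. This proves Property 2.

On the supports we have $\tau\asymp2^j$, $P\asymp D_j$ and $\tilde P\ge P$. By (14) and regularity, both $b=z_j$ and $b=AD_jB(\cdot/2^j)$ satisfy $|\tau^kb^{(k)}|\lesssim D_j$ for $k\le2$. The derivative bounds in Property 3 now follow from (13). Each $\tau$ satisfies $\tau/2^j\in[\frac12,6]$ for at most four $j$, which gives the claim about supports.

*The value and the gradient.* Let $1\le\tau\le1+T$. At $(P(\tau),\tilde P(\tau))$ we have $\phi_j+\psi_j=z_j\ge0$. Whenever $z_j>0$, we also have $\psi_j'=-AD_j/(2^j\tilde P')$. Thus, by (15),

$$
\partial_yK=-\lambda+\sum_jz_j\psi_j'=-g(\tau)\Big[\chi(\tau/2^{j_0})+\sum_jZ(\tau/2^j)\Big]=-g(\tau).
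$$

If $\tau\le2^{j_0+1}$, then $K\ge1\gtrsim P(\tau)^2$. Otherwise, the first term of (15) vanishes and at most two of the others are nonzero. Then some $j$ has $Z(\tau/2^j)\ge\frac12$, and $K\ge z_j^2/2\gtrsim P(\tau)^2$. This proves Property 4. ∎

## Appendix F: Proof of Theorem 3

Let $n_0=\lceil\sqrt T\rceil$. Restarts divide the run into epochs of $n_0$ windows. The first $R$ rounds are covered by $O(\sqrt T)$ complete epochs, which contain at most $4T$ windows and $8R$ rounds.

Lemma 1 does not involve the localized models, so it remains valid. Together with (1), it shows that the weighted expected localized cost at the start of each epoch is $O(\Lambda)$. The derivation of (9) applies within each epoch, with the final cost taken before the next restart. Choosing $n=s=n_0$ gives

$$
\rho\sum_{k\in\text{epoch}}S_k\lesssim\Lambda+(n_0+\rho)\sum_{k\in\text{epoch}}\delta_k+\rho n_0\alpha\sigma^2 .
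$$

Sum over the epochs and use $\sum_k\delta_k\lesssim\Lambda$. This yields

$$
\rho\sum_kS_k\lesssim\Lambda(\sqrt T+\rho)+\rho T\alpha\sigma^2 .
$$

The theorem follows because $\frac1R\sum_{r<R}\mathbb E\,\mathcal G^r\le\frac2T\sum_kS_k$. ∎

## Appendix G: Proof of Theorem 4

*(i)* Consider any tier. Let $x$ be its model, $y$ the models above it, $F(x,y)$ its cost, and $G^r=\nabla_xF(x^r,y^r)$. Since $\eta\le1/L$,

$$
F(x^{r+1},y^r)\le F(x^r,y^r)-\frac\eta2\|G^r\|^2 .
$$

Put $V_r=\big(F(x^r,y^r)+\frac\eta2\sum_{s<r}\|G^s\|^2\big)^{1/2}$. The Lipschitz bound for $\sqrt F$ and the triangle inequality in $\mathbb R^2$ give

$$
V_{r+1}\le V_r+\sqrt{L/2}\,\|y^{r+1}-y^r\|.
$$

By the Cauchy–Schwarz inequality, the path of $x$ has length at most $\sqrt{2T}\,V_R$.

For the cloud, $V_R\le\sqrt\Delta$, so its path has length $O(\sqrt T)$. For an edge server it follows that $V_R\lesssim\sqrt T$, so its path has length $O(T)$. For a device it follows that $V_R\lesssim T$. The average squared gradient of the device is at most $2V_R^2/T\lesssim T$.

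*(ii)* Take the objects of Appendix D with $\rho=1$. Put $P_3=\sqrt\tau\,P_2$ and $a_3=P_3(1)$. Apply Lemma 3 to $P=P_2$, obtaining $\hat\phi,\hat\psi,\hat u,\hat g$. Let $\hat u_\beta(y)=\hat u(a_3)+(\hat u(y)-\hat u(a_3))/\beta$. The three devices have the output maps

$$
\begin{aligned}
\hat h_1&=\big(\sqrt2\,h_1(x_1,x_2),\ \hat u_\beta(2a_3-x_3)\big),\\
\hat h_2&=\big(\sqrt2\,u_\beta(2a_2-x_2),\ \sqrt3\,v(x_1)\big),\\
\hat h_3&=\Big(\hat u_\beta(x_3),\ \frac{\hat\phi(x_2)}{\beta(1-\beta)}+\frac{\hat\psi(x_3)}\beta\Big).
\end{aligned}
$$

Devices 1 and 3 share an edge server with model $\vartheta$, and device 2 has its own. All models start at $(a_1,a_2,a_3)$. The bounds on $L$ and $\Delta$ follow exactly as in Appendix D.

Consider the points $\theta=(x_1,a_2,a_3)$, $\vartheta=(a_1,x_2,a_3)$ and $w_3=(a_1,a_2,x_3)$.

- For the cloud, both vector blocks are nonpositive and both mirrored pairs cancel. Its gradient is $(-\lambda_0(x_1),0,0)$.
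- For the edge model, the mixed second block of device 3 is $\hat\phi(x_2)/(1-\beta)\le0$, and the two $\hat u_\beta$ outputs cancel. The factor $\sqrt2$ compensates for averaging over two devices. Its gradient is $(0,\partial_yK(x_1,x_2),0)$.
- For device 3, the mixed output is $(\hat u(x_3),\hat\phi(x_2)+\hat\psi(x_3))$, and $\hat\phi'(a_2)=0$. When $(x_2,x_3)=(P_2(\tau),P_3(\tau))$, its gradient is $(0,0,-\hat g(\tau))$.

By induction, the iterates of round $r\le R$ have this form with $x_l=P_l(\tau_r)$. Hence

$$
\mathcal G_3^r=\hat g(\tau_r)^2\asymp P_2(\tau_r)^2/\tau_r=\tau_r\kappa(\tau_r).\qquad∎
$$
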